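\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\C}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\rea}{\rightsquigarrow}

\title{Constrained Multi-Agent Path Finding on Directed Graphs Is PSPACE-Complete with Two Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$\C$-MP and $\C$-MAPF are the versions of Motion Planning and Multi-Agent Path Finding in which each constraint limits the number of agents in a given set of vertices. Ardizzoni, Consolini, Locatelli and Saccani proved that their feasibility is NP-hard, using an unbounded number of constraints. We prove that both problems are PSPACE-complete with only two constraints, even on strongly connected digraphs. Two is the least possible number unless NP${}={}$PSPACE: with one constraint, both problems are in NP, $\C$-MAPF is NP-complete, and its anonymous version is polynomial. With three constraints, the problems are PSPACE-complete even on an undirected path. We also show that finding a largest reduced graph is NP-hard with a single constraint.
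\end{abstract}

\section{Introduction}
We consider agents that move, one at a time, between adjacent vertices of a digraph, never sharing a vertex. In Multi-Agent Path Finding (MAPF), every agent has a target. In Motion Planning (MP), one marked agent has a target and the others may end anywhere.

Motivated by automated guided vehicles in warehouses, Ardizzoni, Consolini, Locatelli and Saccani~\cite{source} added capacity constraints to these problems. A constraint is a pair $(S,k)$, and it allows at most $k$ agents in the vertex set $S$ at any time. They called the resulting problems $\C$-MP and $\C$-MAPF and proved that they are NP-hard. They also gave an incomplete method that converts them to unconstrained problems on a \emph{reduced graph}, and showed that finding a largest reduced graph ($\C$-MIS) is strongly NP-hard.

Those proofs use a number of constraints that grows with the instance. A layout may instead have just a few restricted zones, and one could hope that planning is then easy. However, even one zone lets distant agents interact. For instance, take a path $u\to w\to v$ with $u,v\in S$ and $w\notin S$, and with agents on $u$ and $w$. If both agents are to advance, the one in front must go first. Hence they can advance only when $S$ is below capacity, although $S$ is equally full before and after. We show that, with two zones, tests of this kind can simulate any polynomial-space computation.

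\medskip\noindent{\bf Statement of contribution}

\smallskip\noindent
1) $\C$-MP and $\C$-MAPF are PSPACE-complete on strongly connected digraphs with two (overlapping) constraints, one of capacity $2$ (Theorem~\ref{thm:two}). The same holds for \emph{anonymous} $\C$-MAPF, in which any agent may take any target. Shortest plans can have length $2^{\Omega(\sqrt n)}$ on $n$ vertices.

\smallskip\noindent
2) With one constraint, on any digraph, anonymous $\C$-MAPF reduces exactly to polynomially many flow problems (Theorem~\ref{thm:anon}). Moreover, $\C$-MP is in NP and $\C$-MAPF is NP-complete (Theorem~\ref{thm:np}). So the number two in 1) is optimal unless NP${}={}$PSPACE.

\smallskip\noindent
3) $\C$-MIS is NP-hard with one constraint (Theorem~\ref{thm:mis}).

\smallskip\noindent
4) With three constraints, the three planning problems are PSPACE-complete on an undirected path (Theorem~\ref{thm:path}).

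\smallskip
Table~\ref{tab} summarizes 1) and 2). It classifies both versions of $\C$-MAPF for every number of constraints. We do not determine whether $\C$-MP with one constraint is NP-hard.

\begin{table}[h]
\centering
\caption{Feasibility on strongly connected digraphs with $h$ constraints. The last two columns also hold for arbitrary digraphs.}
\label{tab}
\begin{tabular}{lccc}
\toprule
 & $h=0$ (known) & $h=1$ & $h\ge2$\\
\midrule
$\C$-MAPF & P & NP-complete & PSPACE-complete\\
anonymous & P & P & PSPACE-complete\\
$\C$-MP & P & in NP & PSPACE-complete\\
\bottomrule
\end{tabular}
\end{table}

\noindent{\bf Comparison with existing literature.}
Without constraints, MAPF is polynomial on undirected graphs~\cite{KMS}. Nebel proved that it is NP-complete on digraphs and polynomial on strongly connected ones~\cite{Nebel20,Nebel24}. MP is polynomial on strongly connected digraphs~\cite{WG}, and anonymous MAPF is a flow problem~\cite{YL}.

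PSPACE-hardness with an \emph{unbounded} number of constraints is not new. Token sliding, proved PSPACE-complete by Hearn and Demaine~\cite{HD}, is anonymous $\C$-MAPF with a constraint $(\{u,v\},1)$ for every edge. It remains hard for bounded bandwidth~\cite{Wrochna}, and it has been studied on digraphs~\cite{Ito}. Recently, Zhang, Kamiyama and Yoshiwatari~\cite{ZKY} used it to prove that MAPF for large, disk-shaped agents is PSPACE-complete. In all these works the number of local exclusions grows with the instance. Cardinal et al.~\cite{Cardinal} obtained PSPACE-hardness from a single linear equation, in subset sum reconfiguration. There, the items carry weights and a move changes several of them. Our constraints only count agents.

We use several known ideas. Simulating a Turing machine by one automaton per tape cell is a standard device, in the spirit of Kozen~\cite{Kozen}. The proof of Theorem~\ref{thm:np} combines the permutation-group view of~\cite{KMS} with Nebel's decomposition of a plan along strongly connected components, and its hardness part is a short deduction from~\cite{Nebel20}. Theorem~\ref{thm:path} starts from the locking 2-toggles of Demaine, Hendrickson and Lynch~\cite{DHL}, and its terrains are inspired by the mountain climbing problem~\cite{GPY}.

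\medskip\noindent{\bf Notation.}
$G=(V,E)$ is a digraph without loops and $n=|V|$. An undirected edge stands for two opposite arcs. Every vertex is reachable from itself. We write $U-u+v$ for $(U\setminus\{u\})\cup\{v\}$, and SCC for strongly connected component.

\section{Problem Definition}
We follow~\cite{source} and call the agents \emph{pebbles}. A \emph{configuration} is an injective map from the pebble set $P$ to $V$. Its image is a \emph{placement}. A \emph{move} takes one pebble along an arc to an empty vertex, and a \emph{plan} is a sequence of moves.

\begin{defn}
Given constraints $(S_1,k_1),\dots,(S_h,k_h)$, let
\[
\C=\{U\subseteq V:\ |U\cap S_i|\le k_i,\ i=1,\dots,h\}.
\]
The number $|U\cap S_i|$ is the \emph{load} of $S_i$. The members of $\C$ are \emph{admissible}. A plan is \emph{consistent} if all the placements it visits are admissible.
\end{defn}

\begin{defn}
Given $G$, the constraints and an initial configuration, the following problems ask whether there is a consistent plan that
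\begin{itemize}
\item ($\C$-MP) brings a marked pebble to a given vertex;
\item ($\C$-MAPF) reaches a given configuration;
\item (anonymous $\C$-MAPF) reaches a given placement.
\end{itemize}
\end{defn}

We assume that the given placements are admissible and have size $|P|$. All three problems are in PSPACE: one guesses the moves one at a time and applies Savitch's theorem~\cite{Savitch}.

Both PSPACE-hardness proofs use two constrained sets $A$ and $B$. We call a vertex an \emph{$A$-vertex} if it is in $A\setminus B$, a \emph{$B$-vertex} if it is in $B\setminus A$, \emph{double} if it is in both sets, and \emph{free} if it is in neither. The $A$-vertices and $B$-vertices are the \emph{main} vertices.

\section{Complexity with two constraints}

\begin{thm}\label{thm:two}
$\C$-MP, $\C$-MAPF and anonymous $\C$-MAPF are PSPACE-complete on strongly connected digraphs with two constraints $(A,N)$ and $(B,2)$, where $N$ is part of the input.
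\end{thm}

A \emph{tape program} has finitely many control states, including an initial state and a different final state $p^f$. It has $N\ge1$ cells, each holding a symbol of an alphabet $\Sigma$, with given initial contents. It also has $m$ instructions $(p_j,q_j,i_j,a_j,b_j)$, $j=1,\dots,m$. Instruction $j$ can be executed when the state is $p_j$ and cell $i_j$ holds $a_j$. It changes the state to $q_j$ and writes $b_j$ in that cell. The program \emph{accepts} if some execution reaches $p^f$.

Acceptance is PSPACE-hard. Indeed, a polynomial-space Turing machine on a given input is a tape program whose control states are the pairs (machine state, head position), with the accepting pairs merged. We may assume that $(p^f,p^f,1,a,a)$ is an instruction for every $a\in\Sigma$.

The reduction has one component for the control and one for each cell. They communicate through a single bit, namely which of $A$ and $B$ is below capacity. The controller announces instruction $j$ by making this bit oscillate, first $M+j$ times and then $M-j$ times. A cell can check only that it has seen \emph{enough} oscillations, but two such inequalities identify $j$.

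\subsection{Construction}
We join a main vertex $u$ to a main vertex $v\neq u$ by three kinds of \emph{links}.
\begin{itemize}
\item A \emph{switch} is an arc $u\to v$ between an $A$-vertex and a $B$-vertex, in either order.
\item An \emph{$A$-test} is a path $u\to x\to v$, where $u,v$ are $B$-vertices and $x$ is a new double vertex.
\item A \emph{$B$-test} is a path $u\to w\to v$, where $u,v$ are $B$-vertices and $w$ is a new free vertex.
\end{itemize}
Links are concatenated, always through new vertices, into two kinds of chains.
\begin{itemize}
\item A \emph{round of length $\ell$} joins two $B$-vertices. It consists of $2\ell$ switches followed by one $B$-test.
\item A \emph{job of length $\ell$} joins two $A$-vertices. It consists of a switch, then $\ell$ copies of the pair ($B$-test, $A$-test), and then a switch.
\end{itemize}
Put $M=3m+2$. The digraph $G$ has the following parts.

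\emph{Controller.} There is a $B$-vertex for each control state. For each $j$, we join $p_j$ to $q_j$ by a round of length $M+j$ followed by a round of length $M-j$. A further switch leads from $p^f$ to a new $A$-vertex $y$, and an arc leads from $y$ to a new free vertex $z$.

\emph{Cells.} Cell $i$ has an $A$-vertex $(i,a)$ for each $a\in\Sigma$. For each $j$, we join $(i_j,a_j)$ to $(i_j,b_j)$ by a job of length $M+j$ followed by a job of length $M-j$.

\emph{Gate.} We add a free vertex $g$, a double vertex $g'$, and one free \emph{parking vertex} for each pebble. We add the arc $(g,g')$, the arcs $(v,g)$ for all $v\ne g$, and the arcs $(g',v)$ for all $v\neq g'$. Thus $G$ is strongly connected.

The constraints are $(A,N)$ and $(B,2)$. Initially, there are pebbles on the initial control state, on the $N$ vertices that describe the initial tape, on the middle vertex of every $B$-test, and on $g$. The pebble on $g$ is the marked one. The target of each pebble is its parking vertex. In all three problems, a solution must at some time vacate $g$. The construction takes polynomial time.

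\subsection{Correctness}
A placement is \emph{regular} if it consists of $g$, the middle vertices of all $B$-tests, and exactly one main vertex in the controller and in each cell. We call these $N+1$ main vertices the positions of the \emph{tokens}. A token need not always be the same pebble.

The capacities sum to $N+2$. Therefore, in an admissible regular placement, one of $A,B$ is full and the other has room for exactly one pebble. We call the latter the \emph{spare} set. The following \emph{operations} take a token across a link, are consistent, and lead to a regular placement:
\begin{enumerate}
\item crossing a switch whose head lies in the spare set;
\item crossing an $A$-test, by the moves $(u,x),(x,v)$, when $A$ is spare;
\item crossing a $B$-test, by the moves $(w,v),(u,w)$, when $B$ is spare.
\end{enumerate}
A switch changes the spare set, and a test does not.

\begin{lem}\label{lem:ops}
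Let $U$ be an admissible regular placement with $y\notin U$. Every consistent plan from $U$ that vacates $g$ begins with an operation.
\end{lem}
\begin{proof}
The pebble on $g$ cannot move first, since $g'$ is double. The only empty free vertices are $z$ and the parking vertices. Their in-neighbors are among $y$ and $g'$, which are empty. Hence the first move is one of the following: a switch as in 1); the move $(u,x)$ of an $A$-test, with $A$ spare; or the move $(w,v)$ of a $B$-test, with $B$ spare.

In the last two cases, both $A$ and $B$ become full, while $g$ remains occupied and $y,g'$ remain empty. No arc joins two $A$-vertices or two $B$-vertices. So the second move must leave a double vertex or enter an empty free vertex. After $(u,x)$, the only such move is $(x,v)$. After $(w,v)$, the only candidate is $(u,w)$. If the token is on $u$, this completes operation 3). Otherwise no move is possible, and $g$ is never vacated.
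\end{proof}

We now study sequences of operations from the initial placement. A cell is \emph{awake} if its token is on a $B$-vertex, that is, strictly inside a job. The load of $B$ is $1$ when $B$ is spare and $2$ when $A$ is spare. This leaves four cases.
\begin{center}
\begin{tabular}{ccc}
\toprule
controller token & awake cells & spare set\\
\midrule
on a $B$-vertex & 0 & $B$\\
on a $B$-vertex & 1 & $A$\\
on an $A$-vertex & 1 & $B$\\
on an $A$-vertex & 2 & $A$\\
\bottomrule
\end{tabular}
\end{center}
In particular:
\begin{enumerate}
\item[(a)] when the controller crosses a $B$-test, no cell is awake;
\item[(b)] when a cell crosses a $B$-test, it is the only awake cell, and the controller is on an $A$-vertex.
\end{enumerate}
We count a round as lasting from the end of the previous round (or from the start) until its own $B$-test. By (a), a job begun during a completed round is finished during that round.

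\begin{lem}\label{lem:round}
During a completed round of length $\ell$, exactly one job is traversed, and its length is at most $\ell$.
\end{lem}
\begin{proof}
The controller makes $\ell$ separate stays on $A$-vertices. During each stay some cell is awake, so at least one job is traversed.

Consider such a job, of length $\ell'$, and two consecutive $B$-tests in it. By (b), no other cell is awake at either test. If another cell woke between them, it would have to complete a job between them. It would then cross a $B$-test while the first cell is awake, contrary to (b). So exactly one cell is awake at the intervening $A$-test, and the table shows that the controller is then on a $B$-vertex. Thus the $\ell'$ $B$-tests of the job occur in distinct stays, and $\ell'\le\ell$.

Suppose that two jobs, of lengths $\ell'$ and $\ell''$, are traversed. By (b), neither has a $B$-test between the first and last $B$-tests of the other. So all $B$-tests of one precede all those of the other, and the two jobs have at most one stay in common. Hence $\ell'+\ell''-1\le\ell$. This is impossible, because all lengths lie in $[2m+2,\,4m+2]$.
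\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Suppose that a consistent plan vacates $g$. By repeated use of Lemma~\ref{lem:ops}, it begins with operations that bring the controller to $y$. Before that, the controller reaches $p^f$ by traversing the pairs of rounds of a sequence of instructions. We show by induction that this sequence is an execution of the program, and that after each pair the cell tokens describe the tape.

Assume that the cell tokens describe the tape, and that the controller traverses the two rounds of instruction $j$. Apply Lemma~\ref{lem:round} to each round. The job of the first round starts at a vertex $(i,a)$. It is therefore the first job of some instruction $j'$, and $M+j'\le M+j$. The job of the second round has length at most $M-j<M$, so it is the second job of an instruction. Only that of $j'$ has a token at its start. Hence $M-j'\le M-j$, and so $j'=j$. Thus cell $i_j$ has passed from $a_j$ to $b_j$, and no other cell has moved. This completes the induction, and the program accepts.

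Conversely, a round and a job of the same length $\ell$ can be traversed together, starting with no cell awake. First, the cell switches to $B$. Next, the following is repeated $\ell$ times: the controller switches to $A$, the cell crosses a $B$-test, the controller switches to $B$, and the cell crosses an $A$-test. Finally, the cell switches to $A$ and the controller crosses its $B$-test. The table shows that every operation is allowed. Hence an accepting execution brings the controller to $p^f$ with the cell tokens describing the tape.

Now let cell $1$ begin a job, which exists by our assumption on the program. The controller switches to $y$ and then moves to $z$. The loads of $A$ and $B$ become $N-1$ and $1$. The marked pebble can therefore pass through $g'$ to its parking vertex. The other pebbles follow one at a time, through $g$ and $g'$. This is consistent, because moving a pebble to a free vertex increases no load. The resulting plan solves all three problems.
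\end{proof}

\begin{cor}
For each of the three problems, there are arbitrarily large feasible instances, with a strongly connected digraph and two constraints, on which every solution has $2^{\Omega(\sqrt n)}$ moves.
\end{cor}
\begin{proof}
Use a binary counter. It has states $c_1,\dots,c_{N+1}$, with $c_1$ initial and $c_{N+1}$ final, an initially zero tape, and instructions $(c_i,c_1,i,0,1)$ and $(c_i,c_{i+1},i,1,0)$ for $i\le N$. It runs through all $2^N$ tapes before accepting, and every solution simulates this execution. Since $m=O(N)$, we have $n=O(N^2)$.
\end{proof}

\section{Exact reduction and complexity with one constraint}
In this section there is one constraint $(S,k)$, and $\lambda(U)=|U\cap S|$. A placement is \emph{loose} if $\lambda(U)<k$ and \emph{tight} if $\lambda(U)=k$. Let $G_0$ be obtained from $G$ by deleting the arcs with exactly one endpoint in $S$. The moves in $G_0$ are exactly those that preserve $\lambda$.

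For $H\in\{G,G_0\}$, write $U\rea_H U'$ if there is a bijection $\pi:U\to U'$ such that each $\pi(u)$ is reachable from $u$ in $H$. Following the pebbles shows that any plan in $H$ from $U$ to $U'$ gives $U\rea_HU'$.

\subsection{Reduction of anonymous $\C$-MAPF to flow problems}

\begin{lem}\label{lem:transfer}
Let $u\in U$, $v\notin U$ and $U'=U-u+v$. Given a simple path of length $d$ from $u$ to $v$, one can transform $U$ into $U'$ by $d$ moves along its arcs, with load at most $\max\{\lambda(U),\lambda(U')\}+1$ throughout.
\end{lem}
\begin{proof}
Let $\mu=\max\{\lambda(U),\lambda(U')\}$. We use induction on $d$, the case $d=1$ being trivial. Any inner vertex $z$ splits the task into two shorter ones.
\begin{itemize}
\item If $z\notin U$, transfer from $u$ to $z$ and then from $z$ to $v$. The intermediate placement $U-u+z$ has load above $\mu$ only if $z\in S$ and $u,v\notin S$.
\item If $z\in U$, transfer from $z$ to $v$ and then from $u$ to $z$. The intermediate placement $U-z+v$ has load above $\mu$ only if $z\notin S$ and $u,v\in S$.
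\end{itemize}
If some $z$ gives an intermediate load at most $\mu$, we are done by induction. Otherwise, either $u,v\notin S$ and all inner vertices are empty, or $u,v\in S$ and all inner vertices are occupied. In the first case, slide the pebble from $u$ to $v$. In the second, advance each pebble on the path by one arc, starting from the front. In both cases every placement differs from $U$ by the exchange of one vertex, so its load is at most $\mu+1$.
\end{proof}

\begin{lem}\label{lem:short}
Let $U$ be admissible. There is a consistent plan of at most $n^2$ moves from $U$ to $U'$ in each of these cases:
\begin{enumerate}
\item[(i)] $U\rea_{G_0}U'$;
\item[(ii)] $U\rea_G U'$, and both placements are loose.
\end{enumerate}
\end{lem}
\begin{proof}
We may assume that $\pi$ fixes $U\cap U'$ pointwise. Indeed, if $\pi(u)=v\in U$ with $u\ne v$, we can send $u$ to $\pi(v)$ and $v$ to itself, which increases the number of fixed points. Now apply Lemma~\ref{lem:transfer} to the pairs $(u,\pi(u))$, $u\in U\setminus U'$, one after another.

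In case (i), use paths of $G_0$, so that the load is constant. In case (ii), perform first the transfers that lower the load, then those that preserve it, and then those that raise it. Between transfers the load is at most $\max\{\lambda(U),\lambda(U')\}\le k-1$. During a transfer it is therefore at most $k$.
\end{proof}

Let $U^s$ and $U^t$ be the initial and target placements. If $U^s$ is loose, its only \emph{exit} is $U^s$ itself. If it is tight, an exit is a placement obtained by one move out of $S$ from some $X$ with $U^s\rea_{G_0}X$. Similarly, if $U^t$ is loose, its only \emph{entry} is $U^t$. If it is tight, an entry is a placement from which one move into $S$ gives some $Y$ with $Y\rea_{G_0}U^t$. All exits and entries are loose.

\begin{thm}\label{thm:anon}
With one constraint, on any digraph, a consistent plan from $U^s$ to $U^t$ exists if and only if $U^s\rea_{G_0}U^t$, or $U_1\rea_G U_2$ for some exit $U_1$ and entry $U_2$. This can be decided in polynomial time. If a plan exists, there is one with at most $3n^2+2$ moves.
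\end{thm}
\begin{proof}
A plan that visits only tight placements is a plan in $G_0$. In any other consistent plan, the first loose placement is an exit and the last one is an entry. This proves necessity. Sufficiency and the length bound follow from Lemma~\ref{lem:short}.

The condition $U^s\rea_{G_0}U^t$ is a bipartite matching problem. For the other condition, suppose first that $U^s$ and $U^t$ are tight. Try every arc $(a,b)$ leaving $S$ and every arc $(c,d)$ entering $S$. Form a network with unit vertex capacities and six layers: $V_0=U^s$, four copies $V_1,\dots,V_4$ of $V$, and $V_5=U^t$. Join $u\in V_i$ to $v\in V_{i+1}$ when
\begin{itemize}
\item $i\in\{0,4\}$, and $v$ is reachable from $u$ in $G_0$;
\item $i=2$, and $v$ is reachable from $u$ in $G$;
\item $i=1$, and $(u,v)=(a,b)$ or $u=v\notin\{a,b\}$;
\item $i=3$, and $(u,v)=(c,d)$ or $u=v\notin\{c,d\}$.
\end{itemize}
Require one unit of flow on the arc $(a,b)$ from $V_1$ and on the arc $(c,d)$ from $V_3$. An integral flow of value $|P|$ from $V_0$ to $V_5$ exists exactly when there are suitable placements $X,U_1,U_2,Y$ for these two moves: they are the sets used in $V_1,\dots,V_4$. If $U^s$ is loose, omit $V_0,V_1$ and put $V_2=U^s$. If $U^t$ is loose, omit $V_4,V_5$ and put $V_3=U^t$.
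\end{proof}

\subsection{Distinguishable pebbles}
Let $\GG$ be the digraph whose vertices are the admissible placements and whose arcs are the moves. By Theorem~\ref{thm:anon}, all finite distances in $\GG$ are at most $D=3n^2+2$.

\begin{lem}\label{lem:scc}
Every walk in $\GG$ meets $O(n^4)$ SCCs of $\GG$.
\end{lem}
\begin{proof}
Each pebble passes between SCCs of $G$ fewer than $n$ times. Deleting these moves cuts the walk into $O(n^2)$ pieces. Within a piece, each SCC of $G$ holds a fixed number of pebbles, so $U\rea_GU'$ for any two placements of the piece. By Lemma~\ref{lem:short}(ii), the part of the piece from its first to its last loose placement lies in one SCC of $\GG$.

What remains of the piece consists of at most two stretches of tight placements. These use only arcs of $G_0$. In each stretch, at most $n^2$ moves pass between SCCs of $G_0$. Every other move, from $U$ to $U'$ say, satisfies $U'\rea_{G_0}U$. By Lemma~\ref{lem:short}(i), it stays in one SCC of $\GG$.
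\end{proof}

A walk $\omega$ from $X$ to $Y$ in $\GG$ induces a bijection $[\omega]:X\to Y$, which sends the initial position of each pebble to its final position. We compose bijections from left to right. The permutations induced by closed walks at $X$ form a group $\Gamma(X)$, since they are finitely many and closed under composition.

\begin{lem}\label{lem:group}
$\Gamma(X)$ is generated by the permutations of at most $n^2$ closed walks at $X$, each of length at most $2D+1$.
\end{lem}
\begin{proof}
Consider a closed walk $e_1\cdots e_r$ through the placements $X=X_0,X_1,\dots,X_r=X$. Choose walks $\alpha_i$ from $X$ to $X_i$ and $\beta_i$ from $X_i$ to $X$, of length at most $D$, and empty for $i\in\{0,r\}$. The product
\[
\prod_{i=1}^r[\alpha_{i-1}e_i\beta_i]\,[\alpha_i\beta_i]^{-1}
=\prod_{i=1}^r[\alpha_{i-1}][e_i][\alpha_i]^{-1}
\]
telescopes to $[e_1\cdots e_r]$. So the closed walks of length at most $2D+1$ generate $\Gamma(X)$. Each irredundant generator at least doubles the order of the subgroup generated so far. Hence at most $\log_2 n!\le n^2$ of them are needed.
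\end{proof}

\begin{thm}\label{thm:np}
With one constraint, $\C$-MP and $\C$-MAPF are in NP on arbitrary digraphs. Moreover, $\C$-MAPF with one constraint is NP-complete, even on strongly connected digraphs.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:scc}, a solution consists of $O(n^4)$ walks, each inside one SCC of $\GG$, separated by single moves. Let $\omega$ be one of these walks, from $X$ to $Y$. Take a walk $\alpha$ from $X$ to $Y$ of length at most $D$, and any walk $\beta$ from $Y$ to $X$. Then $[\omega]=\gamma[\alpha]$, where $\gamma=[\omega\beta][\alpha\beta]^{-1}\in\Gamma(X)$.

The certificate lists the separating moves. For each $\omega$ it also lists $\alpha$, $\gamma$ and the closed walks of Lemma~\ref{lem:group}. The verifier checks that the listed walks are consistent and have matching endpoints. It checks that each $\gamma$ belongs to the group generated by the corresponding closed walks. Membership in a permutation group given by generators is decidable in polynomial time~\cite{FHL}. Finally, it composes the bijections and checks the targets. In a finite group, every element of a generated subgroup is a product of generators without inverses. Thus every accepted $\gamma$ is induced by a consistent plan, and the verifier is sound.

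For hardness, MAPF on arbitrary digraphs is NP-hard \cite[Theorem~1]{Nebel20}. To an instance of it, add vertices $g,g',d$, the arc $(g,g')$, the arcs $(v,g)$ for all $v\neq g$, and the arcs $(g',v)$ for all $v\neq g'$. The digraph is now strongly connected. Impose the constraint $(\{g',d\},1)$, and add pebbles on $g$ and $d$ whose targets are their initial positions. Neither of these two pebbles can move before the other does. So they never move, and the other pebbles face exactly the original instance.
\end{proof}

Taking $S=\emptyset$ shows that MP and MAPF are in NP. Together with Theorem~\ref{thm:two}, this limits any attempt to make the conversion of~\cite{source} complete.

\begin{cor}
Unless NP${}={}$PSPACE, $\C$-MP and $\C$-MAPF with two constraints have no polynomial-time many-one reduction to MP or MAPF on arbitrary digraphs, even if one constraint may be retained.
\end{cor}

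\subsection{Finding an independent set of largest cardinality}
We recall the definitions of~\cite{source}. For an admissible set $W$, the reduced graph $G_W$ has vertex set $W$. It has an arc $(v_1,v_2)$ if $G$ has a path from $v_1$ to $v_2$ whose inner vertices $x$ all satisfy
\[
x\notin W,\qquad (W\setminus\{v_1,v_2\})\cup\{x\}\in\C .
\]
The set $W$ is \emph{independent} if it is empty or $G_W$ is strongly connected. $\C$-MIS asks for a largest independent set containing a prescribed set, which we take to be empty.

\begin{thm}\label{thm:mis}
Let $G$ be strongly connected, with one constraint $(S,k)$, $1\le k\le|S|$. A largest independent set has size $|V\setminus S|+k$ or $|V\setminus S|+k-1$. Deciding whether it has the first size is NP-complete, even for undirected $G$.
\end{thm}
\begin{proof}
No admissible set has more than $|V\setminus S|+k$ vertices. Let $W$ consist of $V\setminus S$ and any $k-1$ vertices of $S$. It stays admissible when one vertex is added. Hence any path of $G$ between vertices of $W$, cut at its visits to $W$, gives a path in $G_W$. So $W$ is independent.

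Independence can be checked in polynomial time. For hardness, take a Set Cover instance with universe $Z$, a family $S$ of sets whose union is $Z$, and a bound $1\le k\le|S|$. Let $V=Z\cup S\cup\{r\}$, and join each set to $r$ and to its elements. A cover by $k$ sets, together with $Z\cup\{r\}$, induces a connected subgraph and is therefore independent.

Conversely, let $W$ be independent of size $|V\setminus S|+k$. Then $W\supseteq Z\cup\{r\}$ and $|W\cap S|=k$. Each $e\in Z$ has an arc $(e,v)$ in $G_W$ with $v\ne e$. The second vertex $x$ of a corresponding path is a set containing $e$. Suppose that $x\notin W$. The third vertex lies in $Z\cup\{r\}\subseteq W$, so it is $v$. But then $(W\setminus\{e,v\})\cup\{x\}$ has load $k+1$, a contradiction. Hence $W\cap S$ is a cover.
\end{proof}

\section{Complexity on an undirected path}
The proof of Theorem~\ref{thm:two} counts oscillations using one-way arcs. With a third constraint we can dispense with both directions and junctions.

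\begin{thm}\label{thm:path}
$\C$-MP, $\C$-MAPF and anonymous $\C$-MAPF are PSPACE-complete with three constraints when $G$ is an undirected path.
\end{thm}

A \emph{toggle system} has places $1,\dots,L$, a robot at one place, and a set of toggles. A toggle has states $0,\dots,d$ and pairs of places $(a_r,b_r)$, $r=1,\dots,d$. If it is in state $r-1$ and the robot is at $a_r$, the robot may go to $b_r$ and change the state to $r$. The reverse step is also allowed. For $d=2$ this is the \emph{locking 2-toggle}. For systems of such toggles, deciding whether the robot can reach a given place $f$ is PSPACE-complete \cite[Theorem~6]{DHL}.

To such a system we add a \emph{flag} toggle with $d=1$, $a_1=b_1=f$ and initial state $0$. The flag can be set only if $f$ is reachable. In that case the robot can set it and then retrace its steps, restoring everything else. Let $N$ be the number of toggles, including the flag.

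\subsection{Construction}
A \emph{terrain} is a sequence of main vertices with integer heights, in which consecutive heights differ by one. Vertices of even height are $A$-vertices, and those of odd height are $B$-vertices. Between consecutive main vertices $u$ and $v$, with $u$ the lower one, we insert the undirected path
\[
u - x - w - v,\qquad x\text{ double},\quad w\text{ free}.
\]
We call this path a \emph{step}.

The \emph{register} is a terrain with heights $0,1,\dots,2L$. Each toggle has a terrain with \emph{rest vertices} $\rho_0,\dots,\rho_d$, from left to right, the first and last being its ends. Suppose that $\rho_{r-1}$ has height $H$ and $(a_r,b_r)=(a,b)$. From $\rho_{r-1}$, the terrain climbs $2a-1$ steps, descends $2L$ steps, and climbs $2L-2b+1$ steps. It arrives at $\rho_r$, which has height $H+2a-2b$.

Arrange the terrains in a row, with the register first. Each starts at the height at which the previous one ends, so all rest vertices have even height. Join consecutive terrains through a \emph{wall} of five vertices: double, free, double, free, double. The resulting graph $G$ is a path.

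Let $T$ consist of all vertices of the toggle terrains, including the inserted ones, except the rest vertices. Let $\tau$ be the number of free vertices in $T$; here ``free'' still refers to $A$ and $B$ only. The constraints are
\[
(A,N+1),\qquad(B,2),\qquad(T,\tau+1).
\]
A state of the toggle system is encoded by pebbles on all free vertices, on the appropriate rest vertex of each toggle, and on the register vertex of height $2a-1$, where $a$ is the place of the robot. The initial placement encodes the initial state.

\subsection{Correctness}
An admissible placement is \emph{balanced} if the loads of $A$ and $B$ are at most $N$ and $1$, respectively. Every encoding is balanced. In any placement, at least $N+1$ pebbles are off the free vertices. A balanced placement therefore occupies all free vertices, no double vertex, exactly $N$ $A$-vertices, and exactly one $B$-vertex. We again speak of $N+1$ \emph{tokens} on the main vertices, numbered from left to right. By the third constraint, at most one token is in $T$.

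\begin{lem}\label{lem:sum}
Consider two balanced placements of a consistent plan with no balanced placement between them. From the first to the second, no token changes terrain, the tokens move at most two steps in total, and the sum of their heights is unchanged.
\end{lem}
\begin{proof}
Call an edge \emph{critical} if it joins a double vertex and a free vertex. The heights extend to all vertices so that the free end of each critical edge is one higher than its double end, while the ends of every other edge are level. Let $\Phi$ be the sum of the heights of all pebbles. It has the same parity in all balanced placements, because exactly one token has odd height.

A move from a free vertex to a double vertex lowers $\Phi$ by one. It raises the loads of both $A$ and $B$, so it starts at a balanced placement. The opposite move raises $\Phi$ by one and ends at a balanced placement. Between our two placements, therefore, only the first move can lower $\Phi$ and only the last can raise it. By parity, either both happen or neither does. So $\Phi$, and with it the sum of the token heights, is unchanged, and at most two moves use critical edges.

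The number of pebbles to the left of an edge changes only by moves along that edge. Both placements occupy all free vertices. Hence the numbers of tokens to the left of the critical edges change by at most two in total absolute value. Since tokens are numbered in order, this total counts the critical edges between the old and new position of each token, summed over the tokens. A step contains one critical edge and a wall contains four, which proves the remaining claims.
\end{proof}

\begin{lem}\label{lem:sound}
If a consistent plan from the initial placement reaches a balanced placement with the flag token on $\rho_1$, then the robot can reach $f$.
\end{lem}
\begin{proof}
We look only at the balanced placements of the plan. By Lemma~\ref{lem:sum}, a token that passes two consecutive main vertices visits at least one of them. Also, a token that moves two steps at once keeps its height. Terrains climb on both sides of an inner rest vertex, so no rest vertex is skipped.

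Define the state of a toggle as the index of the last rest vertex visited by its token. Let $R$ be the sum of all token heights minus the sum of the heights of these $N$ rest vertices. It changes only when a state changes, and it is always odd. Initially, $(R+1)/2$ is the place of the robot. We show that $(R+1)/2$ and the states evolve by legal steps of the toggle system.

Rest vertices are more than two steps apart, so a token is in $T$ just before its toggle changes state. Hence only one toggle changes state at a time. Consider a change between $r-1$ and $r$, in either direction, with $H,a,b$ as in the construction. During the crossing, the token is in $T$. All other toggle tokens then stay on rest vertices, and $R$ is constant. Throughout the crossing, the heights of this token and of the register token have the odd sum
\[
K=R+(\text{height of the rest vertex last left}).
\]
On the slope of $2L$ steps, the token visits a height at least $H+2a-2$ and a height at most $H+2a-2L$. The register height lies in $[0,2L]$, so
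\[
H+2a-2\le K\le H+2a .
\]
Since $H$ is even, $K=H+2a-1$. Thus a change from $r-1$ to $r$ takes $R$ from $2a-1$ to $2b-1$, and a change from $r$ to $r-1$ does the reverse. These are legal steps. In particular, the flag changes state only when the robot is at $f$.
\end{proof}

\begin{lem}\label{lem:complete}
Every step of the toggle system is realized by a consistent plan between the corresponding encodings.
\end{lem}
\begin{proof}
Plans on an undirected graph are reversible, so consider a change from $r-1$ to $r$. We move the toggle token across its section one step at a time. The register token moves so that the two heights have sum $H+2a-1$. It goes from $2a-1$ to $0$, then to $2L$, and then to $2b-1$. The sum is odd, so all these placements are balanced. It remains to connect two successive ones, $U$ and $U'$. Between them, one token descends a step and the other ascends a step.

From a balanced placement, a token descends the step $u-x-w-v$ by the moves $(w,x)$, $(x,u)$, $(v,w)$. The first move fills $A$ and $B$, and the other two do not increase their loads. Only the last move can increase the load of $T$. After it, all free vertices are occupied, no double vertex is, and at most one token is in $T$. So the moves are consistent.

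Let $Y$ be the placement in which both tokens are at the lower ends of their steps. One descent leads from $U$ to $Y$, and one leads from $U'$ to $Y$. Follow the first, and then the second in reverse.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
For $\C$-MAPF, let the target encode the initial state of the system with the flag set, and assign the targets to the pebbles from left to right. Pebbles on a path keep their order, so this instance is equivalent to its anonymous version. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, it is feasible exactly when the robot can reach $f$.

For $\C$-MP, let $w_1,\dots,w_\nu$ be the free vertices of the flag terrain, from left to right. Mark the pebble initially on $w_{\nu-1}$, and give it the target $w_\nu$. Initially it is the $\nu$-th of the $\nu+1$ pebbles in that terrain. By Lemma~\ref{lem:sum}, this remains true in every balanced placement reached. In such a placement, it is therefore on $w_\nu$ exactly when the flag token is on $\rho_1$.

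The last step of the terrain climbs, so the left neighbor of $w_\nu$ is double. Hence the first arrival of the marked pebble at $w_\nu$ produces a balanced placement. Lemmas~\ref{lem:sound} and~\ref{lem:complete} again show that the instance is feasible exactly when the robot can reach $f$.
\end{proof}

\section{Conclusion and future works}
Two capacity constraints make $\C$-MP and $\C$-MAPF on digraphs PSPACE-complete, whereas one leaves them in NP. On strongly connected digraphs, $\C$-MAPF is polynomial, NP-complete and PSPACE-complete with zero, one and two constraints, respectively.

Two questions remain open here. The first is whether $\C$-MP with one constraint is polynomial or NP-complete. The second concerns undirected graphs: three constraints give PSPACE-completeness and one gives membership in NP, but we have not determined the complexity with two.

\end{document}
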